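# The Price of Grace: Safety Filters with Near-Minimal Effort for Control-Affine Systems under Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much actuation is needed to keep a failsafe guarantee after a primary safety layer has been breached. The plant is any locally Lipschitz control-affine system with a matched disturbance of unknown size $D$. The failsafe region is any open set, and the operating set is compact and locally reachable in small time. The benchmark $\mu(x)$ is the least amplitude of an exponentially decaying envelope that bounds both the input and a prescribed danger measure along some undisturbed recovery from $x$. We construct one barrier function on the whole recoverable set and apply it with event-triggered sampling. Up to an arbitrarily small additive error, the resulting filter avoids catastrophe with peak input $2\max\{\mu,D\}$ if it has no memory, and $\mu+D$ if it has one bit of memory. With a counter, it also recovers at the prescribed rate despite the disturbance, and no sampled controller has a smaller worst-case envelope, even if it knows $D$. For a mass approaching a wall, no memoryless controller stays within a factor smaller than 2 of $\mu+D$. For a planar mass and a disk obstacle, no controller whose trajectories depend continuously on the initial state stays within any finite factor.

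*Keywords:* control barrier functions, graceful safety control, input constraints, converse theorems

## 1 Introduction

This paper asks which systems can be controlled gracefully, and at what cost in actuation. Moon, Orosz and Fathy [1] call a safety controller *graceful* when it protects two nested layers, so that a breach of the primary layer does not end in catastrophe. They achieve this at relative degrees 1 and 2 with a control barrier function (CBF) constraint that stiffens like a spring, and they leave higher relative degrees open. Their guarantee assumes unlimited input, and the input it demands can grow exponentially with the square of the approach speed. Since actuators saturate, a failsafe controller should ask for little more than the emergency requires. The difficulty is that the severity of the emergency is unknown at design time.

The CBF literature [2] treats parts of this problem. Barriers of high relative degree can be built for a given input bound [3]. Input-to-state safety limits the violation caused by a disturbance [4], and reciprocal barriers can reject disturbances of unknown size [5]. For general nonlinear systems, asymptotic controllability implies stabilizability by sampled discontinuous feedback [6,7]. This extends to actuator disturbances [8] and to state constraints [9,10], and maximal Lyapunov-barrier functions are constructed in [11]. To our knowledge, none of these results compares the peak input with the least possible one, simultaneously over all initial states and disturbance sizes.

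The main goal of this paper is to make that comparison. We consider control-affine plants with a known model, exact state measurement, a matched disturbance of size $D$, and an operating set that is locally reachable in small time. No relative degree, convexity or minimum-phase property is assumed. With the recovery benchmark $\mu$ of Definition 1, the results are as follows. The upper bounds hold up to an arbitrarily small additive error.

| Controller class | Peak input | Scope |
|---|---|---|
| No memory | at most $2\max\{\mu,D\}$ | every plant above (Theorem 1) |
| One bit of memory | at most $\mu+D$ | every plant above (Theorem 2) |
| One counter | at most $\mu+D$, with the optimal recovery envelope | every plant above (Theorem 3) |
| No memory | no factor below 2 relative to $\mu+D$ | mass and wall (Theorem 4) |
| Continuous, any memory | no finite factor | mass and disk (Theorem 5) |

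Several tools are borrowed. Value functions with a maximum cost go back to [12], and exponentially weighted versions appear in [13]. A barrier based on the least *disturbance* effort is proposed in [14]. Our regularization adapts the inf-convolution of [6,7], and our disturbance reserve is of the type used in [8]. The gain in Theorem 2 is related to funnel and barrier-adaptive gains [15,16], and Theorem 5 is a quantitative instance of Buridan's principle [17]. The contribution is a barrier whose value is the effort needed for recovery, together with the effort bounds that follow from it.

Section 2 defines the benchmark, and Section 3 motivates it with a wall collision problem. Section 4 constructs the filters and proves their guarantees. Section 5 proves the two impossibility results, and Section 6 concludes.

## 2 Mathematical Background

### 2.1 System and safety layers

Consider the system
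$$\dot x=f(x)+g(x)(u+d),\qquad x\in\mathbb R^n,\quad u,d\in\mathbb R^\ell, \tag{1}$$
with $f$ and $g$ locally Lipschitz. Inputs are measured in an arbitrary norm $|\cdot|$ with dual norm $|\cdot|_*$, and $\|\cdot\|$ is the Euclidean norm. The disturbance is measurable and bounded. Its size $D=\sup_t|d(t)|$ is unknown to the controller.

Let $\Omega$ be an open *failsafe region*, whose complement is catastrophic, and let $S\subset\Omega$ be the *primary safe set*. In the notation of [1], $\Omega=\{h_g>-1\}$ and $S=\{h_g\ge0\}$. Let $Z$ be a nonempty compact *operating set* in the interior of $S$. The input is scaled so that routine commands satisfy $|u|\le1$. The following assumption holds throughout.

**Assumption 1.** For every $\tau>0$, each state sufficiently close to $Z$ can be steered into $Z$ within time $\tau$, with $d=0$ and $|u|\le1$.

This is true if $Z=\{h\ge0\}$, where $h$ is continuously differentiable and $\max_{|u|\le1}\dot h>0$ wherever $h=0$. That is the usual strict CBF condition. It is also true if $Z$ is an unforced equilibrium with controllable linearization.

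### 2.2 The recovery benchmark

The designer chooses a recovery rate $\gamma>0$ and a continuous *danger function* $b:\Omega\to[1,\infty)$. This function equals 1 on $Z$ and has compact sublevel sets. In particular, it tends to infinity at the boundary of $\Omega$, like a reciprocal barrier.

**Definition 1.** A *maneuver of level $m$* is a solution of (1) with $d=0$ on an interval $[0,T]$, $T\geq 0$, that stays in $\Omega$, ends in $Z$, and satisfies
$$|u(t)|\le me^{-\gamma t},\qquad b(x(t))\le me^{-\gamma t}. \tag{2}$$
The *recovery benchmark* $\mu(x)$ is the infimum of the levels of maneuvers starting at $x$. The *recoverable set* is $\mathcal R=\{\mu<\infty\}$.

The set $\mathcal R$ does not depend on $b$ or $\gamma$. It consists of all states that some bounded input can steer to $Z$ inside $\Omega$. If $b$ is replaced by $\max\{1,b/c\}$, then, as $c\to\infty$ and $\gamma\to0$, the value $\mu(x)$ decreases to the larger of 1 and the infimal peak input that recovers from $x$.

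**Lemma 1.**

1. The sublevel sets of $\mu$ are compact, and the infimum defining $\mu$ is attained on $\mathcal R$.
2. The set $\mathcal R$ is open, and $\mu$ is continuous on it.
3. We have $\mu\ge b$, and $\mu=1$ exactly on $Z$. Along an optimal maneuver, $\mu(x(t))\le\mu(x(0))e^{-\gamma t}$.

*Proof.* Since $b\ge1$, a maneuver of level $m$ lasts at most $\gamma^{-1}\ln m$ and stays in the compact set $\{b\le m\}$. Take maneuvers whose levels tend to $m$. After the final times, continue the trajectories as constants and the inputs by zero. Along a subsequence, the durations converge, the trajectories converge uniformly, and the inputs converge weak-\*. The system is affine in $u$ and the input bound is convex, so the limit is a maneuver of level $m$. This proves part 1 and lower semicontinuity.

Next, take a maneuver of level $m$ from $x$ and apply its input from a nearby state $x'$. The new trajectory is uniformly close to the old one and ends near $Z$. By Assumption 1, it can be continued into $Z$ with $|u|\le1$ in a time that tends to zero as $x'\to x$. On the added piece, $b$ tends uniformly to 1. Since $me^{-\gamma T}\ge1$, the result is a maneuver of level $m+o(1)$. This proves part 2.

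For part 3, inequality (2) at $t=0$ gives $\mu\ge b$. Level 1 forces $T=0$, and the trivial maneuver from a point of $Z$ has level 1. Finally, the tail after time $t$ of a maneuver of level $m$ has level $me^{-\gamma t}$. ∎

By Lemma 1, the compact sets $\{\mu\le1+\varepsilon\}$ shrink to $Z$ as $\varepsilon\to0$. We fix any $\varepsilon\in(0,1]$ small enough that
$$\{\mu\le1+\varepsilon\}\subset S, \tag{3}$$
and we write $\eta=\varepsilon/9$.

## 3 Motivating examples

Both examples concern the wall problem of [1], written as $\ddot y=u+d$. Here $y>0$ is the normalized gap and $v=\dot y$.

### 3.1 Example #1: a stiffening spring

Let the nominal input and the disturbance be zero, and start at $y=1$ with $v=-v_0<0$. The constraint of [1] is active throughout the approach, so
$$u=-2\zeta\omega_{\rm n}v+\omega_{\rm n}^2\frac{1-y}{y}.$$
An energy balance up to the turning point gives
$$v_0^2/2\le2\zeta\omega_{\rm n}v_0+\omega_{\rm n}^2\ln(1/y_{\min}).$$
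The input at that point is therefore at least
$$\omega_{\rm n}^2\left[\exp\left(\frac{v_0^2}{2\omega_{\rm n}^2}-\frac{2\zeta v_0}{\omega_{\rm n}}\right)-1\right].$$
Yet any constant input above $v_0^2/2$ avoids the wall. The spring postpones most of its work until almost no distance is left.

### 3.2 Example #2: a barrier measured in units of effort

Now let $B=(1+\frac12\min\{v,0\}^2)/y$, which is slightly more than the braking input currently required, and apply $u=2B$. Then $\dot B\le0$ for $v\ge0$, while for $v<0$,
$$\dot B=\frac{|v|}{y}(B-u-d)\le\frac{|v|}{y}(D-B).$$
Hence $B(t)\le\max\{B(0),D\}$. The gap stays at least $1/B$, and the input is at most $2\max\{B(0),D\}$. Half of the input performs the maneuver, and the other half is a reserve against the disturbance. The next section extends this mechanism to the general system (1).

## 4 Graceful safety control with near-minimal effort

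### 4.1 Control framework

The benchmark need not be Lipschitz, so we first regularize it.

**Lemma 2.** There are a locally Lipschitz function $B:\mathcal R\to[1,\infty)$ and a map $p:\mathcal R\to\mathbb R^n$ with the following properties.

1. $\mu-\eta\le B\le\mu$.
2. For each compact $K\subset\mathcal R$ there is a constant $C$ such that, for $x\in K$ and $\|z-x\|\le1/C$, we have $z\in\mathcal R$, $\|p(x)\|\le C$ and
$$B(z)\le B(x)+p(x)\cdot(z-x)+C\|z-x\|^2. \tag{4}$$
3. Wherever $B>1+\eta$,
$$p\cdot f-B\,|g^\top p|_*\le-\gamma(B-2\eta). \tag{5}$$

*Proof.* For each integer $N\ge1$, let $L_N>0$ be a Lipschitz constant of $x\mapsto f(x)+g(x)u$ on $\{\mu\le N+1\}$, valid for all $|u|\le N$. Put $\eta_N=\min\{\eta,\gamma\eta/(2L_N)\}$. By uniform continuity there is $\lambda_N>0$ such that, for $x,\xi\in\{\mu\le N+1\}$,
$$\lambda_N\|x-\xi\|^2\le1\quad\Longrightarrow\quad|\mu(x)-\mu(\xi)|\le\eta_N.$$
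Choose a continuous nondecreasing function $\lambda$ with $\lambda(m)\ge\lambda_{\lceil m\rceil}$, and define
$$B(x)=\min\big\{\mu(\xi)+\lambda(\mu(\xi))\|x-\xi\|^2:\ \xi\in\mathcal R,\ \mu(\xi)\ge\mu(x)-1\big\}. \tag{6}$$
The choice $\xi=x$ gives the value $\mu(x)$. Thus only the compact set $\{\mu(x)-1\le\mu\le\mu(x)\}$ matters, the minimum exists, and $1\le B\le\mu$.

Select a minimizer $\xi$, and write $\Lambda=\lambda(\mu(\xi))$, $N=\lceil\mu(\xi)\rceil$ and $p(x)=2\Lambda(x-\xi)$. We have $\Lambda\|x-\xi\|^2\le\mu(x)-\mu(\xi)\le1$. By the choice of $\lambda_N$, this improves to
$$\Lambda\|x-\xi\|^2\le\mu(x)-\mu(\xi)\le\eta_N. \tag{7}$$
Part 1 follows.

If $\mu(z)\le\mu(x)+1/2$, then (7) shows that $\xi$ is admissible in the definition of $B(z)$. Hence
$$B(z)\le\mu(\xi)+\Lambda\|z-\xi\|^2=B(x)+p\cdot(z-x)+\Lambda\|z-x\|^2.$$
Moreover, $\Lambda\le\lambda(\mu(x))$ and $\|p\|\le2\sqrt\Lambda$. Together with Lemma 1, this proves part 2. Exchanging $x$ and $z$ in (4) shows that $B$ is locally Lipschitz.

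Finally, suppose that $B(x)>1+\eta$. Then $\mu(\xi)>1$, so an optimal maneuver $\xi(t)$ from $\xi$ has positive duration. For small $t$, the point $\xi(t)$ is admissible in (6), by (7) and the continuity of $\mu$. Also $\lambda(\mu(\xi(t)))\le\Lambda$. Minimality therefore gives
$$\mu(\xi)+\Lambda\|x-\xi\|^2\le\mu(\xi)e^{-\gamma t}+\Lambda\|x-\xi(t)\|^2,$$
which implies $p\cdot(\xi(t)-\xi)\le-\gamma\mu(\xi)t+O(t^2)$.

Let $\bar u$ be a limit point, as $t\to0$, of the average of the maneuver's input over $[0,t]$. Then $|\bar u|\le\mu(\xi)\le B(x)$ and
$$p\cdot(f(\xi)+g(\xi)\bar u)\le-\gamma\mu(\xi)\le-\gamma(B(x)-\eta).$$
Evaluating $f$ and $g$ at $x$ instead of $\xi$ changes the left side by at most $2L_N\Lambda\|x-\xi\|^2\le\gamma\eta$. This proves (5). ∎

The filter works as follows. At a sampling time $t_k$, with state $x_k$, it selects a *reserve* $w_k\ge0$ and a *tolerance* $\delta_k\in(0,\eta]$. It then chooses the input $u_k$ closest to the nominal command subject to
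$$
\begin{aligned}
&|u|\le B+w_k,\\
&p\cdot(f+gu)+w_k|g^\top p|_*\le-\gamma(B-2\eta)\qquad\text{if }B>1+\eta,
\end{aligned}\tag{8}
$$
where all functions are evaluated at $x_k$.

Thus there is one norm bound and one affine barrier constraint. By (5), they are always feasible, since the minimizer of $p\cdot gu$ over $|u|\le B+w_k$ satisfies both. On $Z$, every routine command passes unchanged. The proofs below use only (8), so the nominal controller is arbitrary.

The input is held until the first time $t_{k+1}$ at which $\|x(t)-x_k\|$ or $t-t_k$ reaches the *radius*
$$r_k=\delta_k/C_N,\qquad N=\lceil B(x_k)+w_k\rceil, \tag{9}$$
where $C_N$ is given by the next lemma. Write $B_k=B(x_k)$.

**Lemma 3.** There are constants $C_N$ such that, with the radius (9) or any smaller one, the following statements hold for $t=t_k+\tau\in[t_k,t_{k+1}]$.

1. For every bounded disturbance, $x(t)\in\mathcal R$, $|B(x(t))-B_k|\le\delta_k$ and $\gamma B_k\tau\le\delta_k$.
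2. If $B_k>1+\eta$ and $|d|\le w_k$ on the interval, then
$$B(x(t))-3\eta\le(B_k-3\eta)e^{-\gamma\tau}. \tag{10}$$

*Proof.* The compact set $\{B\le N\}$ has a compact neighborhood in $\mathcal R$, on which $B$, $f$ and $g$ are Lipschitz. Part 1 follows by taking $C_N$ large.

In part 2 we have $|u_k+d|\le2N$. With constants that do not depend on the sample or the disturbance, $\|x(t)-x_k\|=O(\tau)$ and
$$\dot x=f(x_k)+g(x_k)(u_k+d)+O(r_k).$$
Inequalities (4) and (8) then give
$$B(x(t))\le B_k-\gamma(B_k-2\eta)\tau+O(r_k\tau).$$
For large $C_N$, the last term is at most $\gamma\eta\tau$. Hence $B(x(t))-3\eta\le(B_k-3\eta)(1-\gamma\tau)$. This implies (10), because $B_k>3\eta$. ∎

**Remark:** If $B_k+w_k$ stays bounded and $\delta_k$ stays bounded away from zero, then the speed is bounded and the hold times have a positive lower bound. The solution then exists for all time. Each proof below establishes these two bounds. The three filters differ only in their choices of $w_k$ and $\delta_k$, and their *memory* is the information carried from one hold interval to the next.

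### 4.2 Guarantees without memory

**Theorem 1.** Let Assumption 1 hold. Fix $\kappa>1$, and use $w_k=(\kappa-1)B_k$ and $\delta_k=\eta$. For every $x_0\in\mathcal R$ and every bounded disturbance, the solution exists for all time, stays in $\mathcal R\subset\Omega$, and satisfies
$$b(x(t))\le\mu(x(t))\le E(t)+\varepsilon,\qquad|u(t)|\le\kappa\,(E(t)+\varepsilon),$$
where
$$E(t)=\max\left\{\mu(x_0)e^{-\gamma t},\ \frac{D}{\kappa-1},\ 1\right\}.$$
In particular,
$$\sup_t|u(t)|\le\max\left\{\kappa\mu(x_0),\ \frac{\kappa}{\kappa-1}D\right\}+\kappa\varepsilon. \tag{11}$$
The same holds for any smaller radius that is bounded away from zero on compact subsets of $\mathcal R$.

*Proof.* Put $m_D=\max\{1,D/(\kappa-1)\}$. We show by induction over the hold intervals that $B(x(t))\le E(t)+3\eta$. This is true at $t=0$.

If $B_k\le m_D+\eta$, then part 1 of Lemma 3 gives $B\le m_D+2\eta$ on the interval. Otherwise, $B_k>1+\eta$ and $w_k\ge D$, so (10) gives
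$$B(x(t))-3\eta\le E(t_k)e^{-\gamma(t-t_k)}\le E(t).$$
This completes the induction.

Both $\mu(x(t))$ and $B_k$ are at most $B(x(t))+\eta\le E(t)+4\eta$. Since $|u_k|\le\kappa B_k$, the claims follow. ∎

**Remark:** Theorem 1 provides both layers of grace. Catastrophe is avoided for disturbances of every size. If $D\le\kappa-1$, then by (3) the state lies in $S$ for all $t\ge\gamma^{-1}\ln\mu(x_0)$, and it never leaves $S$ when it starts in $Z$. The domain is maximal for recovery: any trajectory in $\Omega$ that approaches $Z$ under locally bounded inputs starts in $\mathcal R$.

**Remark:** Consider $y^{(r)}=u+d$, with $y$ confined to a connected open subset of $\mathbb R^\ell$ and $Z$ a rest state. Any initial values of $y,\dots,y^{(r-1)}$ can be joined to that rest state by a smooth curve in the subset, so $\mathcal R=\Omega$. Hence a failsafe guarantee that holds regardless of the initial derivatives exists at every relative degree, with any arrangement of walls that leaves the region connected.

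### 4.3 Guarantees with one bit of memory

A memoryless filter cannot tell whether a large value of $B$ was caused by the initial breach or by a persistent disturbance. It must therefore carry a large reserve in both cases. One bit removes this cost. The idea is to place a stiffening spring just above the current value of $B$, and to let it ratchet downward. The bit records the parity of the spring's position.

Put $\hat B=\max\{B,1+2\eta\}$. Given a bit $a\in\{0,1\}$, define the *ceiling* $c$ as the least number of the form $(2i+a)\eta$, $i\in\mathbb Z$, that exceeds $\hat B(x)$. Define the *gap* as $\Delta=c-\hat B(x)$.

Initially, choose the bit so that $\eta/2\le\Delta<3\eta/2$. This is possible because every half-open interval of length $\eta$ contains a multiple of $\eta$. At each later sample, compute the gap from the stored bit. If it is at least $3\eta/2$, flip the bit and recompute the gap. Then use
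$$w_k=\frac{\eta^2}{\Delta_k},\qquad\delta_k=\frac{\Delta_k^2}{9\eta}. \tag{12}$$

**Theorem 2.** Let Assumption 1 hold, and use (12). For every $x_0\in\mathcal R$ and every bounded disturbance, the solution exists for all time, stays in $\mathcal R$, and satisfies
$$b(x(t))\le\mu(x(t))\le\mu(x_0)+\varepsilon,\qquad|u(t)|\le\mu(x_0)+D+\varepsilon.$$
If $|d(t)|\le\varepsilon/18$ from some time on, then the state eventually remains in $S$.

*Proof.* Suppose that $0<\Delta_k<3\eta/2$, as is true initially. Then $\delta_k<\Delta_k/6<\eta/4$. By Lemma 3, throughout the hold interval,
$$\tfrac56\Delta_k\le c_k-\hat B(x(t))<\tfrac74\eta.$$
At the next sample, the stored bit therefore reproduces the same ceiling $c_k$.

If the bit flips, the ceiling becomes $c_k-\eta$ and the new gap lies in $[\eta/2,3\eta/4)$, so $w_{k+1}\le2\eta$. If the bit does not flip, then $0<\Delta_{k+1}<3\eta/2$ and
$$w_{k+1}\le\frac{\eta^2}{\Delta_k-\delta_k}\le w_k+\eta.$$
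By induction, the ceiling never rises and is never reached. Thus
$$B(x(t))<c_0<\mu(x_0)+\tfrac72\eta. \tag{13}$$

Next, suppose that $w_k\ge D$. Then $\hat B(x_{k+1})\le\hat B(x_k)$. Indeed, this follows from (10) when $B_k>1+\eta$, and otherwise $B$ stays below $1+2\eta$. Hence $w_{k+1}\le\max\{w_k,2\eta\}$ in this case. Since $w_0\le2\eta$, we conclude that $w_k\le D+2\eta$ for all $k$.

The gaps, and with them the tolerances, are therefore bounded away from zero. The two claimed bounds follow from (8), (13) and $\mu\le B+\eta$.

Finally, $w_k>\eta/2=\varepsilon/18$ for all $k$. Once the disturbance stays below this value, the induction in Theorem 1 applies with $m_D=1$, starting from the next sample. Eventually $\mu\le1+\varepsilon$, and (3) completes the proof. ∎

**Remark:** Suppose that the actuator saturates at a level $u_{\max}$. This filter does not saturate it whenever $\mu(x_0)+D+\varepsilon\le u_{\max}$, although it knows neither $D$ nor $u_{\max}$.

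### 4.4 The optimal recovery envelope

The one-bit filter may pause its recovery while a large disturbance lasts. A counter removes this pause. Start with $j=0$ and use
$$w_k=j\eta,\qquad\delta_k=2^{-j}\eta. \tag{14}$$
Increase $j$ by one at the end of every hold interval for which $B_k>1+\eta$ and (10) failed at some instant.

**Theorem 3.** Let Assumption 1 hold.

1. With (14), for every $x_0\in\mathcal R$ and every bounded disturbance, the solution exists for all time and satisfies
$$b(x(t))\le\mu(x(t))\le E_0(t)+\varepsilon,\qquad|u(t)|\le E_0(t)+D+\varepsilon,$$
where $E_0(t)=\max\{\mu(x_0)e^{-\gamma t},1\}$.
2. Conversely, fix $x_0\in\Omega$, $D\ge0$ and $m\ge1$, and put $T=\gamma^{-1}\ln m$. Suppose that for every $\theta>0$ some deterministic causal sample-and-hold controller, possibly designed for this $x_0$ and $D$, achieves
$$b(x(t))\le me^{-\gamma t}+\theta,\qquad|u(t)|\le me^{-\gamma t}+D+\theta$$
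on $[0,T]$, together with $\operatorname{dist}(x(T),Z)\le\theta$, against every disturbance of size at most $D$. Then $m\ge\mu(x_0)$.

*Proof.* By Lemma 3, the counter increases from $j$ only if $D>j\eta$. Hence the counter is bounded and $w_k\le D+\eta$. We claim that
$$B(x(t))\le E_0(t)+3\eta+2\eta\sum_{i=0}^{j-1}2^{-i},$$
where $j$ is the counter after the update at the end of the current interval.

The claim holds initially. On an interval with $B_k\le1+\eta$, it holds because $B\le1+2\eta$. It is also preserved on an interval where (10) holds. On any other interval, part 1 of Lemma 3 shows that (10) fails by at most $2\delta_k$, and the increment of the counter adds exactly this amount to the bound.

Thus $B(x(t))\le E_0(t)+7\eta$. It follows that $\mu(x(t))\le E_0(t)+8\eta$ and $|u(t)|\le E_0(t)+D+9\eta$, which proves part 1.

For part 2, construct a disturbance one hold interval at a time by setting $d=-u\min\{1,D/|u|\}$, with $d=0$ when $u=0$. Its size is at most $D$, and
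$$|u+d|=\max\{|u|-D,0\}\le me^{-\gamma t}+\theta.$$
Regard $u+d$ as an input of the undisturbed system, and let $\theta\to0$. The compactness argument of Lemma 1 yields a maneuver of level $m$ from $x_0$. ∎

**Remark:** As $\varepsilon\to0$, the filters of part 1 meet the requirements of part 2 with $m=\mu(x_0)$. The benchmark is therefore exact for every plant considered here, every recoverable state and every disturbance size. Knowing the emergency in advance does not improve the worst-case envelope.

## 5 Case Study - Limits of Graceful Safety Control

This section shows that the factor 2 and the possible discontinuity of the filter are both unavoidable in general. In each scenario, $Z$ contains a rest state and $\mathcal R=\Omega$. The rate $\gamma>0$ is arbitrary. The danger function is assumed to grow at most linearly in speed, uniformly over compact sets of admissible positions.

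### 5.1 Scenario #1: the price of having no memory

Return to $\ddot y=u+d$ with $\Omega=\{y>0\}$ and $(y_0,0)\in Z$. One admissible choice is $Z=\{(2,0)\}$ with $b=\max\{1,1/y,y/2,|v|\}$.

A *memoryless controller* is any map $\pi:\Omega\to\mathbb R$. It may be applied as $u(t)=\pi(x(t))$, or by sampling. In the sampled case, its guarantees must hold for all sufficiently small radii, as in Theorem 1.

**Theorem 4.** In this scenario, let $\rho_1,\rho_2,C_0>0$. Suppose that a memoryless controller keeps the solution in $\Omega$ for all time, with
$$\sup_t|u(t)|\le\rho_1\mu(x_0)+\rho_2D+C_0,$$
for every $x_0\in\Omega$ and every constant disturbance. Then
$$\frac1{\rho_1}+\frac1{\rho_2}\le1.$$

*Proof.* Taking $d=0$ and $t=0$ gives $|\pi(x)|\le\rho_1\mu(x)+C_0$ everywhere. In the sampled case, choose the radius so small that $\mu$ varies by at most 1 during a hold. In either case, along every trajectory,
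$$|u(t)|\le\rho_1\mu(x(t))+\rho_1+C_0. \tag{15}$$

Put $M=v^2/(2y)$, and fix $y_1\in(0,y_0)$ and $\theta>0$. We first show that, for some constant $C$,
$$\mu(y,v)\le(1+2\theta)M+C\qquad\text{for }y_1\le y\le y_0,\ v\le0. \tag{16}$$
Brake with input $(1+\theta)M$, which stops the mass at $\theta y/(1+\theta)$. Then move from rest to rest at $y_0$ with inputs of the same magnitude. The positions stay in a fixed compact subset of $(0,\infty)$, the speed is $O(|v|)$, and the duration is $O(1/|v|)$. For large $|v|$, this is a maneuver of level $(1+2\theta)M$. For bounded $|v|$, the benchmark is bounded by continuity. This proves (16).

Fix $\rho>\max\{\rho_1,1\}$. By (15) and (16) with small $\theta$, we have $u\le\rho M+C'$ on the region in (16), where $C'$ does not depend on $D$.

Start at $(y_0,0)$ and apply $d=-D$, with $D$ large. By (15), the velocity immediately becomes negative. While $v<0$ and $y\ge y_1$,
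$$\dot M=\frac{|v|}{y}(M+D-u)\ge\frac{|v|}{y}\big(D-C'-(\rho-1)M\big).$$
Integrating with respect to $\ln(y_0/y)$ gives
$$M\ge\frac{D-C'}{\rho-1}\left(1-(y/y_0)^{\rho-1}\right). \tag{17}$$
In particular, the speed stays bounded away from zero once the mass has moved, so the mass reaches $y_1$.

From that moment, avoiding the wall requires $\sup_t u(t)\ge D+M$, with $M$ evaluated at $y_1$. Letting $D\to\infty$ and using (17), we obtain
$$\rho_2\ge1+\frac{1-(y_1/y_0)^{\rho-1}}{\rho-1}.$$
Now let $y_1\to0$, and then let $\rho\downarrow\max\{\rho_1,1\}$. Since $\rho_2$ is finite, we must have $\rho_1>1$ and $\rho_2\ge\rho_1/(\rho_1-1)$. ∎

**Remark:** The coefficients $\kappa$ and $\kappa/(\kappa-1)$ in (11) attain equality in Theorem 4. The whole tradeoff curve is therefore optimal. In particular, the best memoryless factor relative to $\mu+D$ in this scenario is exactly 2, and one bit lowers it to 1.

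### 5.2 Scenario #2: the price of continuity

Consider a planar mass $\ddot q=u$ with the Euclidean input norm and no disturbance. The obstacle is the closed unit disk, so $\Omega=\{(q,\dot q):\|q\|>1\}$.

**Theorem 5.** In this scenario, consider any controller, with or without memory, that avoids the obstacle for all time from every state in $\Omega$. Suppose that its trajectories depend continuously on the initial state, uniformly on bounded time intervals. Then, for all $\rho,C_0>0$, there is an initial state with
$$\sup_t|u(t)|>\rho\,\mu(x_0)+C_0.$$

*Proof.* Fix $L\ge4$ and $v_0>0$, and consider the initial states
$$q(0)=(-L,z),\qquad\dot q(0)=(v_0,0),\qquad|z|\le L.$$
Suppose that the controller uses $|u|\le v_0^2/(4L)$ from all of them. On $[0,2L/v_0]$, we then have $\dot q_1\ge v_0/2$, and the position differs from the unforced position by at most $L/2$.

Each trajectory therefore crosses $q_1=0$ exactly once in this interval, at a height that depends continuously on $z$. This height is positive for $z=L$ and negative for $z=-L$. Some trajectory passes through the origin, which is a contradiction. Hence the peak input exceeds $v_0^2/(4L)$ for some $z$.

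We now bound the benchmark by swerving. Put $A=4v_0^2/L^2$. For $z\ge0$, apply $u=(0,A)$ until time $2L/v_0$. Whenever $|q_1|\le1$, we have $q_2\ge2(1-1/L)^2>1$, so the obstacle is avoided. For $z<0$, use the mirror image.

Next, brake along a straight line with input magnitude $A$, which keeps $q_1\ge L$. Then move to $(L,0)$ and along a fixed obstacle-free polygonal path to the rest state in $Z$, using rest-to-rest segments with input magnitude $A$.

Changing $v_0$ only rescales time in these maneuvers. Their positions lie in a compact subset of $\{\|q\|>1\}$ that is independent of $v_0$ and $z$. For fixed $L$, their speeds are $O(v_0)$ and their durations are $O(1/v_0)$. Thus $\mu(x_0)\le5v_0^2/L^2$ for all $|z|\le L$ once $v_0$ is large. Choosing $L>20\rho$, and then $v_0$ large, completes the proof. ∎

**Remark:** Theorem 5 covers every CBF quadratic program with a locally Lipschitz solution that protects all of $\Omega$. Such a controller must brake from some states where a swerve would be far cheaper. The filter (8) can commit to one side, because the minimizer in (6) is allowed to jump.

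## 6 Conclusion

For control-affine systems with matched disturbances and an operating set that is locally reachable in small time, graceful safety is achievable on the entire recoverable set. Its worst-case cost in peak input, relative to $\mu+D$, is a factor of 1 with one bit of memory and a factor of 2 without memory. No finite factor is possible in general if trajectories must depend continuously on the initial state.

These are existence results. Evaluating $B$ requires solving an optimal control problem, the regularization weights are not explicit, and the required sampling rate grows with the disturbance size and the desired accuracy. Efficient approximations of $B$, measurement noise and unmatched disturbances are topics for future work.
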